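# NEAREST-NEIGHBOR DISTANCES AND NORMAL NUMBERS

Claude

*Autonomous unpublished manuscript*

> Let $\rho_n$ be the distance from a random basepoint to the nearest of $n$ further observations, all drawn independently from a nonatomic distribution on $[0,1]$. We give a condition on the sequence $\rho_n$ which is necessary and sufficient for the basepoint to be almost surely normal, in a given integer base, after each $C^1$ change of coordinates. A sufficient condition for this property was found by Hochman and Shmerkin. We also show that a nondegenerate limit law for $\log\rho_n$ with bounded scale constants forces the basepoint to be normal in probability in every integer base. Hence Lebesgue measure is the only nonatomic distribution with stationary ergodic digits which has such a limit law. Under Ibragimov's mixing conditions, it follows that the stable limits suggested by Cutler and Dawson for the zero-variance case do not occur.

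*AMS subject classifications.* Primary 60F05, 11K16; secondary 28A80.

*Key words and phrases.* Nearest neighbor, normal number, fractal distribution, Benford's law, extreme values.

## 1. Introduction and preliminaries.

1.1. *Introduction.* Cutler and Dawson (1990) studied the nearest-neighbor distance for distributions whose base $r$ digits form a stationary ergodic sequence. Under mixing conditions its logarithm, measured from a random basepoint, is asymptotically Gaussian unless a certain variance vanishes. When the variance vanishes and the digits are independent, they obtained an extreme value limit for Lebesgue measure and oscillation at typical fixed basepoints otherwise. For the remaining cases they raised the possibility of stable limits.

Randomizing the basepoint can produce a limit law of the classical kind even in fractional dimension (see the end of Section 4). We ask whether it ever does so for a singular member of this family and, more generally, what nearest-neighbor distances reveal about the digits of the observations. Distances are unchanged by translations, while almost every translation makes the basepoint normal. They can therefore detect only a form of normality which survives changes of coordinates. Our main result is that they detect $C^1$-stable normality exactly, for every nonatomic measure on $[0,1]$ and every integer base.

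The closest earlier result is that of Hochman and Shmerkin (2015). Suppose the magnifications of a measure about typical points generate a nontrivial ergodic flow with no eigenvalue $k/\log r$, $k$ a nonzero integer. They proved that every $C^1$-diffeomorphic image of the measure is then carried by numbers normal in base $r$. (Their theorem also covers Pisot bases, which we do not treat.) Later sufficient conditions, mainly for self-similar and self-conformal measures, are surveyed by Algom (2025). Our condition requires neither convergence of the magnifications nor ergodicity, and it is also necessary. For singular measures with stationary ergodic digits and positive entropy, Hochman (2012) showed that the flow does have such an eigenvalue. That theorem concerns the entire magnified measure, and leaves open whether a given statistic, such as the nearest-neighbor distance, oscillates.

1.2. *Normal numbers and rescaled distances.* Throughout, $\nu$ is a nonatomic probability measure on $[0,1]$, the sequence $X,X_1,X_2,\dots$ is i.i.d. from $\nu$, and
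$$\rho_n=\min_{1\le i\le n}|X_i-X|.$$
We write $I(x,\varepsilon)=[x-\varepsilon,x+\varepsilon]$, and $\nu_Q$ for $\nu$ conditioned on $Q$. The symbol $\mathrm{Av}_N$ denotes the average over the values $0,\dots,N-1$ of the running index, which is $m$ or $i$.

Fix an integer $r\ge2$ and put
$$e(u)=e^{2\pi iu},\qquad S_N(u)=\mathrm{Av}_N\,e(r^mu).$$
By Weyl's criterion, $u$ is normal in base $r$ if and only if $S_N(ku)\to0$ for all integers $k\ge1$. The function $|S_N|$ is even, and
$$|S_N(r^qu)-S_N(u)|\le 2q/N,\qquad |S_N(u)-\mathrm{Av}_N S_J(r^mu)|\le J/N. \tag{1.2.1}$$

Call a law $\lambda$ *normal in probability* in base $r$ if
$$\lim_{N\to\infty}\int|S_N(tu)|\,\lambda(du)=0 \tag{1.2.2}$$
for all integers $t\ge1$. Call it *scale-normal* in base $r$ if (1.2.2) holds for all real $t>0$. Expanding $|S_N|^2$ shows that a law whose Fourier transform vanishes at infinity is scale-normal. In particular, every absolutely continuous law is.

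Let $D_m$ be $r^m$ times the first term of the sequence $\rho_1,\rho_2,\dots$ which does not exceed $r^{-m}$. Thus $0<D_m\le1$ w.p.1. Let $\Lambda$ be the random set of weak limit points of the empirical distributions $\mathrm{Av}_N\,\delta_{D_m}$.

1.3. *Measures with stationary digits.* Let $\{Z_j\}$ be a two-sided stationary ergodic sequence with values in $\{0,\dots,r-1\}$. The *Cutler–Dawson family* consists of the nonatomic laws $\mu$ of sums $\sum_{j\ge1}Z_jr^{-j}$. Put
$$H_j=\log P(Z_j\mid Z_{j-1},Z_{j-2},\dots),\qquad h=-EH_0,\qquad \alpha=h/\log r.$$
Here $h$ is the entropy and $\alpha$ is the dimension of $\mu$. Let $\beta(n)$ be the strong mixing coefficient of $\{Z_j\}$, and let
$$\theta(n)=\max_i E\big|P(Z_0=i\mid Z_{-1},Z_{-2},\dots)-P(Z_0=i\mid Z_{-1},\dots,Z_{-n})\big|.$$
The conditions of Ibragimov (1962), which we assume only where stated, are
$$\sum_n\beta(n)^{1-\delta}<\infty,\qquad \sum_n\theta(n)^{1/2-\delta}<\infty\qquad\text{for some }0<\delta<1/2. \tag{1.3.1}$$
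Under these conditions the series $\sigma^2=\mathrm{Var}(H_0)+2\sum_{j\ge1}\mathrm{Cov}(H_0,H_j)$ converges. If also $\sigma^2\ne0$ and $\nu\ll\mu$, then Theorem 2.4 of Cutler and Dawson (1990) gives
$$(\log n)^{-1/2}(\log\rho_n+\alpha^{-1}\log n)\to_{\mathscr D}N\big(0,\sigma^2/(\alpha^3\log r)\big). \tag{1.3.2}$$

1.4. *Summary of results.* For every nonatomic $\nu$ and every integer $r\ge2$, the following are equivalent (Theorems 2.1 and 3.1).

**(A)** For each $f\in C^1[0,1]$ with $f'>0$, the number $f(X)$ is normal in base $r$ w.p.1.

**(B)** W.p.1, every member of $\Lambda$ is scale-normal in base $r$.

Next consider limit laws of the form
$$(\log\rho_n-b_n)/s_n\to_{\mathscr D}\lambda,\qquad s_n>0,\quad \lambda\text{ nondegenerate}. \tag{1.4.1}$$
If (1.4.1) holds with $s_n$ bounded, then $\nu$ is normal in probability in every integer base (Theorem 4.1).

Finally, let $\mu$ belong to the family and let $\nu\ll\mu$. Without any mixing assumption, (1.4.1) can hold with bounded $s_n$ only if $\mu$ is Lebesgue measure (Theorem 5.1). If $0<\alpha<1$, the law of $\rho_n$ does not approach Benford's law in base $r$, so (1.3.2) never has a local version (Theorem 5.2). Under (1.3.1), a limit law (1.4.1) exists if and only if $\sigma^2\neq0$ or $\mu$ is Lebesgue measure (Theorem 5.3).

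## 2. From distances to digits.

By Borel's theorem and Fubini's theorem we may fix $\xi$ such that $X-\xi$ is normal in every base w.p.1. The *cells of level $m$* are the intervals $\xi+[kr^{-m},(k+1)r^{-m})$. Let $C_m(x)$ be the one containing $x$, and put $E_mF(x)=\int F\,d\nu_{C_m(x)}$. Functions in $C^1[0,1]$ are extended affinely to $\mathbb R$, and "a.e." refers to $\nu$.

The first lemma is a form of the martingale principle of Hochman and Shmerkin (2015), Theorem 2.1.

LEMMA 2.1. *Suppose $|F_m|\le C$ and $|F_m-E_{m+i}F_m|\le Cr^{-i}$ for all $m,i\ge0$. Then $\mathrm{Av}_N(F_m-E_mF_m)\to0$ a.e.*

PROOF. Put $W_m=F_m-E_mF_m$. Since $E_{m+i}W_{m+i}=0$,
$$|E\,W_m\overline W_{m+i}|=|E\,(F_m-E_{m+i}F_m)\overline W_{m+i}|\le2C^2r^{-i}.$$
Hence $E|\mathrm{Av}_NW_m|^2=O(1/N)$. This gives a.e. convergence along the squares, and boundedness gives the rest. □

The lemma applies to uniformly bounded $F_m$ having Lipschitz constant $O(r^m)$ on each cell of level $m$. It also applies if they are constant on the cells of level $m+j$, with $j$ fixed.

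For $x$ in the support of $\nu$, let $\lambda_{x,m}$ be the law of $r^m|Y-x|$ when $Y$ has law $\nu_{I(x,r^{-m})}$. This is the conditional law of $D_m$ given $X=x$.

LEMMA 2.2. *W.p.1, $\Lambda$ is the set of weak limit points of $\mathrm{Av}_N\lambda_{X,m}$.*

PROOF. Condition on $X=x$, and let $\varphi\in C[0,1]$ vanish on $[0,r^{-q}]$. Then $\varphi(D_m)$ is a function of the truncated distances $\max(|X_i-x|,r^{-m-q})$, $i\ge1$. For $m'\ge m+q$, the variable $D_{m'}$ is independent of these. Thus $\mathrm{Av}_N\varphi(D_m)$ has variance $O(1/N)$, and as above it differs from its mean by $o(1)$ w.p.1. Countably many such $\varphi$, together with the constants, span a dense subspace of $C[0,1]$. □

For $f\in C^1[0,1]$ with $f'>0$, and for $t>0$, define
$$\Phi_{m,J}(x)=\int\big|S_J\big(r^m(f(x)-f(y))\big)\big|\,\nu_{C_m(x)}(dy),\qquad \Psi_{m,J}(x,t)=\int|S_J(tu)|\,\lambda_{x,m}(du).$$
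The next proof passes from a squared Fourier coefficient to the difference of two independent points, as in Hochman (2021).

LEMMA 2.3. *For fixed $f$ and $J$, $\ |S_N(f(x))|^2\le\mathrm{Av}_N\Phi_{m,J}(x)+o(1)$ a.e.*

PROOF. By (1.2.1) and Lemma 2.1, $S_N(f)=\mathrm{Av}_NE_mS_J(r^mf)+o(1)$ a.e. On a cell $Q$ of level $m$,
$$|E_mS_J(r^mf)|^2\le\frac1J\sum_{j<J}|E_me(r^{m+j}f)|^2=\iint S_J\big(r^m(f(x)-f(y))\big)\,\nu_Q(dx)\,\nu_Q(dy)\le E_m\Phi_{m,J}.$$
Apply the Cauchy–Schwarz inequality to the average over $m$, and then Lemma 2.1 to $\Phi_{m,J}$. □

LEMMA 2.4. *For each $\varepsilon>0$ there is $K=K(\varepsilon,r)$ such that, for fixed $f$ and $J$ and a.e. $x$,*
$$\mathrm{Av}_N\Phi_{m,J}(x)\le K\,\mathrm{Av}_N\Psi_{m,J}(x,f'(x))+\varepsilon+o(1), \tag{2.1}$$
$$\mathrm{Av}_N\Psi_{m,J}(x,f'(x))\le K\,\mathrm{Av}_N\Phi_{m,J}(x)+K/J+\varepsilon+o(1). \tag{2.2}$$

PROOF. At most $r^N+1$ cells of level $N$ meet $[0,1]$. By the Borel–Cantelli lemma, for a.e. $x$,
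$$\nu(C_N(x))\ge r^{-2N}\quad\text{for all large }N. \tag{2.3}$$
Choose $q\ge1$ with $2r^{-q}\le\varepsilon/2$, and then $K\ge2q$ with $2q\log r/\log K\le\varepsilon/2$. Call $m\ge q$ regular for $x$ if
$$I(x,r^{-m})\subset C_{m-q}(x)\quad\text{and}\quad\nu(C_{m-q}(x))\le K\nu(C_m(x)).$$
The first condition fails on a set of $m$ of density at most $2r^{-q}$, since $x-\xi$ is normal. The second fails on a set of upper density at most $\varepsilon/2$, since telescoping and (2.3) give
$$\sum_{m=q}^N\log\frac{\nu(C_{m-q}(x))}{\nu(C_m(x))}\le2qN\log r.$$

For regular $m$ we have $\nu_{C_m(x)}\le K\nu_{I(x,r^{-m})}$ and $\nu_{I(x,r^{-m})}\le K\nu_{C_{m-q}(x)}$. Also
$$r^m(f(x)-f(y))=f'(x)r^m(x-y)+o(1)$$
uniformly for $y\in I(x,r^{-m})$. Therefore $\Phi_{m,J}\le K\Psi_{m,J}+o(1)$ and, by (1.2.1), $\Psi_{m,J}\le K\Phi_{m-q,J}+2q/J+o(1)$. Averaging over $m$ proves both inequalities. □

THEOREM 2.1. *Condition* (B) *implies condition* (A).

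PROOF. Fix $f$ and an integer $k\ge1$. For a typical $x$, take a subsequence along which $|S_N(kf(x))|$ tends to its upper limit $a$ and $\mathrm{Av}_N\lambda_{x,m}$ tends to a law $\lambda$. By Lemma 2.2, $\lambda$ is scale-normal. Lemma 2.3 and (2.1), applied to $kf$, give
$$a^2\le K\int|S_J(kf'(x)u)|\,\lambda(du)+\varepsilon$$
for all $J$ and all rational $\varepsilon>0$. Let $J\to\infty$ and then $\varepsilon\to0$. □

As an illustration, Benford's law for the distances implies normality of the observations under a mild regularity condition.

COROLLARY 2.1. *Suppose that for some $0<\delta<1$ we have $\nu(I(x,\delta\varepsilon))\le\frac12\nu(I(x,\varepsilon))$ for all $\varepsilon\le1$ and all $x$ in the support. Let $d_1>d_2>\cdots$ be the distinct values of $\rho_n$. If $\log_rd_i$ is equidistributed modulo $1$ w.p.1, then* (A) *holds.*

PROOF. Since $\lambda_{x,m}([0,\delta^j])\le2^{-j}$, no member of $\Lambda$ has an atom at $0$. The masses $\nu(I(X,d_i))$ are the successive minima of an i.i.d. uniform sequence, so $-\log\nu(I(X,d_i))\sim i$.

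Fix $q$. By (2.3), for large $N$ each $D_m>r^{-q}$ with $m<N$ equals $r^md_i$ for some $i\le3N\log r$. Each $i$ occurs in this way at most $q$ times. Equidistribution now bounds each member of $\Lambda$ on $(r^{-q},1]$ by a multiple of $du/u$. Each is therefore absolutely continuous, and (B) holds. □

## 3. The converse.

Define the Borel function
$$\Delta(x,t)=\limsup_{J\to\infty}\ \limsup_{N\to\infty}\ \mathrm{Av}_N\Psi_{m,J}(x,t).$$
Where $\Delta>0$, many small pieces of $\nu$ have large Fourier coefficients. We will translate these pieces slightly so that the coefficients reinforce each other. This must be done at a positive proportion of all scales without letting the changes in the derivative accumulate, although the support may have no gaps. Lemma 3.3 supplies a substitute for gaps.

Fix $0<c_0<1$ and put $c=c_0/(4K)$, where $K=K(c_0/2,r)$ comes from Lemma 2.4. For $f\in C^1[0,1]$ with $f'>0$, let
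$$A_f=\{x:\Delta(x,f'(x))\ge c_0\}.$$
Given an integer $L\ge1$, a *block* is a cell of positive mass whose level is a multiple of $L$. For a block $Q$ of level $iL$, put
$$w(Q)=\frac1L\sum_{j<L}\Big|\int e(r^{iL+j}f)\,d\nu_Q\Big|,$$
and call $Q$ *resonant* if $w(Q)\ge c$.

LEMMA 3.1. *For every $f$ and $L$ and a.e. $x\in A_f$, the set of $i$ for which $C_{iL}(x)$ is resonant has upper density at least $c$.*

PROOF. By (2.2),
$$\limsup_J\limsup_N\mathrm{Av}_N\Phi_{m,J}\ge2c\quad\text{a.e. on }A_f. \tag{3.1}$$
Let $[l]$ be the largest multiple of $L$ not exceeding $l$. Put $e_l=e(r^lf)$, $a_l=E_{[l]}e_l$ and $W_l=e_l-a_l$. If $l\ge m+L$ and $l'\ge l+L$, then
$$|E_m(W_l\overline W_{l'})|=\big|E_m\big((e_l-E_{[l']}e_l)\overline W_{l'}\big)\big|=O(r^{l-l'}),$$
with a constant depending only on $f$, $L$ and $r$. Hence
$$E_m\Big|\frac1J\sum_{L\le j<J}u_jW_{m+j}\Big|=O(J^{-1/2})$$
uniformly over constants $u_j$ of modulus $1$. Take $u_j=\overline{e_{m+j}(y)}$ and integrate over $y$ in the cell. This gives
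$$E_m\Phi_{m,J}\le\frac1J\sum_{j<J}E_m|a_{m+j}|+O(J^{-1/2}).$$
After averaging over $m$, Lemma 2.1 removes $E_m$ from both sides. With (3.1) we obtain $\limsup_N\mathrm{Av}_N|a_m|\ge2c$ a.e. on $A_f$. Finally, $\mathrm{Av}_{NL}|a_m(x)|=\mathrm{Av}_N\,w(C_{iL}(x))$ and $w\le1$. □

The next lemma is Sidon's classical argument with Riesz products.

LEMMA 3.2. *Let $z_0,\dots,z_{L-1}$ lie in the closed unit disk and let $q\ge0$ be an integer. There is $s\in[0,r^{-q}]$ such that*
$$\Big|\sum_{j<L}z_je(r^js)\Big|\ge\frac14\sum_{j<L}|z_j|-2q.$$

PROOF. Write $z_j=|z_j|u_j$ with $|u_j|=1$. Let $\mathscr J$ consist of the even or the odd integers in $[q,L)$, whichever gives the larger sum of $|z_j|$. Put
$$\Pi(s)=\prod_{j\in\mathscr J}\big(1+\mathrm{Re}(u_je(r^js))\big)\ge0.$$
A nonempty sum $\sum\pm r^j$ over distinct $j\in\mathscr J$, with largest index $i$, has modulus between $2r^i/3$ and $4r^i/3$. It is therefore nonzero, and its modulus is a power of $r$ only if it has a single term.

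It follows that $\Pi$ has mean $1$ on $[0,r^{-q}]$. The mean of $z_je(r^js)\Pi(s)$ is $|z_j|/2$ for $j\in\mathscr J$, is $0$ for the other $j\ge q$, and has modulus at most $1$ for $j<q$. Summing over $j$ proves the lemma. □

Let $|Q|$ denote length and put $d(Q)=\nu(Q)/|Q|$. Given $M>1$ and $i_0$, we *select* blocks as follows. First select the maximal blocks among the resonant blocks of level at least $i_0L$. Whenever $Q$ is selected, select also its *successors*, which are the maximal blocks among the resonant $Q'\subset Q$ with $d(Q')\ge Md(Q)$. The successors of $Q$ are disjoint, so their total length is at most $|Q|/M$.

LEMMA 3.3. *Fix $f$. If $L$ is large enough, and then $i_0$ is large enough, then for a.e. $x\in A_f$ the set of $i$ for which $C_{iL}(x)$ is selected has upper density at least $c^3/(32M^{1/2})$.*

PROOF. Let $Q$ be resonant of level $iL$, with $i\ge i_0$. Choose $u_j$ of modulus $1$ so that
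$$G=\frac1L\sum_{j<L}u_je(r^{iL+j}f)$$
satisfies $\int G\,d\nu_Q=w(Q)\ge c$. On each of the $r^L$ cells $Q'\subset Q$ of level $(i+1)L$, the oscillation of $G$ is $O(1/L)$. Linearizing $f$ shows that the Lebesgue mean of $e(r^{iL+j}f)$ over $Q$ has modulus at most $(\pi r^j\min f')^{-1}+o(1)$, uniformly as $i\to\infty$ with $L$ fixed. So the Lebesgue mean of $G$ is $O(1/L)$ once $i_0$ is large. Since $|G|\le1$, for large $L$ and $i_0$ we have
$$\sum_{Q'}|\nu_Q(Q')-r^{-L}|\ge c/2.$$
By the Cauchy–Schwarz inequality this sum is at most $(8(1-a))^{1/2}$, where $a=\sum_{Q'}(\nu_Q(Q')r^{-L})^{1/2}$. Thus
$$\sum_{Q'}(\nu_Q(Q')r^{-L})^{1/2}\le1-\eta,\qquad\eta=c^2/32. \tag{3.2}$$

Now fix a selected block $Q$ and let $x$ have law $\nu_Q$. For $iL$ at least the level of $Q$, put $V_i=(d(Q)/d(C_{iL}(x)))^{1/2}$, and let $\chi_i$ indicate that $C_{iL}(x)$ is resonant. The left side of (3.2) is at most $1$ for every block, so $E_{iL}V_{i+1}\le(1-\eta\chi_i)V_i$. Consequently,
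$$E_{iL}\sum_{k\ge i}\chi_kV_k\le V_i/\eta.$$
Let $T=\sum_i\chi_i1[V_i>M^{-1/2}]$ and $B=M^{1/2}/\eta$. The terms of $T$ with index at least $i$ have conditional mean at most $BV_i$. Hence
$$ET\le B,\qquad ET^2\le2B\,E\sum_i\chi_iV_i\le2B^2. \tag{3.3}$$

Next let $x$ have law $\nu$, and let $Q_1\supset Q_2\supset\cdots$ be the selected blocks containing $x$. Let $T_k$ count the resonant blocks which contain $x$ and are contained in $Q_k$ but not in $Q_{k+1}$. A nonexistent $Q_k$ is read as the empty set. Every block counted by $T_k$ has density less than $Md(Q_k)$. Moreover $Q_k$, when it exists, determines the earlier $Q_j$ and $T_j$. By (3.3), the first two conditional moments of $T_k$, given $Q_1,\dots,Q_k,T_1,\dots,T_{k-1}$, are at most $B$ and $2B^2$. The martingale strong law gives
$$T_1+\dots+T_k\le(B+o(1))k\quad\text{a.e.}$$

By Lemma 3.1, a.e. $x\in A_f$ lies in infinitely many resonant blocks, and hence in infinitely many selected ones. If $k(N)$ of the indices $i<N$ are selected, then at most $i_0+(B+o(1))k(N)$ are resonant. Lemma 3.1 therefore gives $\limsup k(N)/N\ge c/B$. □

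Choose $0<\delta<1/2$ so small that
$$3\kappa:=c^4\delta^{1/2}/250-2\delta>0.$$
Fix an integer $L_0>\kappa^{-2}$ and put $\Gamma_N(u)=\mathrm{Av}_N|S_{L_0}(r^mu)|$. These choices do not depend on $f$. For every $u$ normal in base $r$,
$$\lim_N\Gamma_N(u)=\int_0^1|S_{L_0}(v)|\,dv\le L_0^{-1/2}<\kappa. \tag{3.4}$$

LEMMA 3.4. *For every $f$ and every $\varepsilon>0$ there is a function $g$, with supremum norm and Lipschitz constant at most $\varepsilon$, such that $\limsup_N\Gamma_N(f(x)+g(x))\ge2\kappa$ for a.e. $x\in A_f$.*

PROOF. Take $M=2/\delta$ and choose $q$ with $2r^{-q}/\delta\le\varepsilon$. Take $L$ and $i_0$ as in Lemma 3.3, with $2q/L\le c/20$ and $(4\pi+L_0)/L\le\kappa$.

For a selected $Q$, let $Q^\circ$ be $Q$ with its successors removed. The sets $Q^\circ$ are disjoint. The *ends* of a block $Q$ are its leftmost and rightmost subintervals of length $\delta|Q|$. If $Q$ is selected, each end meets $Q^\circ$ in a set of length at least $\delta|Q|/2$. There is therefore a Lipschitz function $\zeta_Q:\mathbb R\to[0,1]$ which vanishes off $Q$, equals $1$ between the ends, and satisfies
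$$|\zeta_Q'|\le\frac{2}{\delta|Q|}\,1_{Q^\circ}\quad\text{Lebesgue-a.e.}$$
In particular, $\zeta_Q$ is constant on each successor. Put
$$g=\sum_{Q\text{ selected}}s_Q|Q|\zeta_Q,\qquad0\le s_Q\le r^{-q}.$$
For any such coefficients the series converges uniformly and $0\le g\le2r^{-q}$. By the disjointness of the $Q^\circ$, the Lipschitz constant of $g$ is at most $2r^{-q}/\delta$.

We choose the $s_Q$ one generation at a time. Let $Q$ have level $iL$. The terms belonging to larger blocks add up to a constant $b_Q$ on $Q$. Apply Lemma 3.2 to $z_j=\int e(r^{iL+j}(f+b_Q))\,d\nu_Q$. It gives $s_Q$ such that the function
$$F_i=\big|S_L\big(r^{iL}(f+b_Q)+s_Q\big)\big|\quad\text{on }Q$$
has $\nu_Q$-mean at least $c/4-2q/L\ge c/5$. Set $F_i=0$ on the unselected cells of level $iL$. Lemma 3.3 and Lemma 2.1, the latter applied at the levels $m=iL$, give
$$\limsup_N\mathrm{Av}_NF_i\ge\frac c5\cdot\frac{c^3}{32M^{1/2}}\ge\frac{c^4\delta^{1/2}}{250}\quad\text{a.e. on }A_f.$$

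On a selected $Q$ of level $iL$, the smaller blocks contribute at most $2r^{-L}$ to $r^{iL}g$. The Lipschitz constant of $S_L$ is at most $2\pi r^L/L$. Hence
$$\big|S_L\big(r^{iL}(f(x)+g(x))\big)\big|\ge F_i(x)-4\pi/L$$
unless $x$ lies in an end of $C_{iL}(x)$. The exceptional $i$ have density $2\delta$, because $x-\xi$ is normal in base $r^L$. Finally, (1.2.1) gives $\Gamma_{NL}(u)\ge\mathrm{Av}_N|S_L(r^{iL}u)|-L_0/L$. The required upper limit is thus at least $3\kappa-(4\pi+L_0)/L\ge2\kappa$. □

We finish with a category argument in the spirit of Kaufman (1967).

THEOREM 3.1. *For every nonatomic probability measure $\nu$ on $[0,1]$ and every integer $r\ge2$, conditions* (A) *and* (B) *are equivalent.*

PROOF. By Theorem 2.1 it remains to show that (A) fails when (B) fails. The set of $x$ for which $\Delta(x,t)>0$ for some $t>0$ is analytic. If it were $\nu$-null, Lemma 2.2 would give (B), so it has positive mass. The Jankov–von Neumann selection theorem [Kechris (1995), Theorem 18.1] allows us to choose such a $t=t(x)$ measurably. By Lusin's theorem there are $0<c_0<1$ and a compact set $A$ with $\nu(A)>0$, on which $t$ is continuous and $\Delta(x,t(x))\ge c_0$.

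If $\nu(I(x,\varepsilon))/\varepsilon$ has a finite positive limit, then $\lambda_{x,m}$ tends to the uniform law and $\Delta(x,\cdot)=0$. Such points carry the absolutely continuous part of $\nu$. After shrinking $A$, we may therefore assume that it has Lebesgue measure zero. Let
$$\mathscr X=\{f\in C^1[0,1]:f'>0,\ f'=t\text{ on }A\}.$$
This is a nonempty open subset of a closed affine subspace of $C^1[0,1]$, and hence a Baire space. Also $A\subset A_f$ for all $f\in\mathscr X$.

For $p\ge1$, let $U_p$ be the set of $f\in C[0,1]$ such that
$$\nu\Big(\Big\{x\in A:\sup_{N\ge p}\Gamma_N(f(x))>\kappa\Big\}\Big)>\nu(A)-1/p. \tag{3.5}$$
By Fatou's lemma, $U_p$ is open in the uniform norm.

Given $f\in\mathscr X$ and $0<\varepsilon<\min f'$, Lemma 3.4 provides $g$ with $f+g\in U_p$. Since $A$ is compact and Lebesgue-null, $g'$ is the limit in $L^1(dx)$ of continuous functions which vanish on $A$ and are bounded by $\varepsilon$. Their primitives $g_k$ with $g_k(0)=g(0)$ tend uniformly to $g$. For large $k$ we have $f+g_k\in\mathscr X\cap U_p$ and $\|g_k\|_{C^1}\le3\varepsilon$. So $\mathscr X\cap U_p$ is open and dense in $\mathscr X$.

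Take $f\in\mathscr X\cap\bigcap_pU_p$. The sets in (3.5) decrease with $p$, so each has full measure in $A$. Thus $\limsup_N\Gamma_N(f(x))\ge\kappa$ for a.e. $x\in A$. By (3.4), $f(x)$ is not normal at these points. □

## 4. Limit laws with bounded scale.

From now on we take $\xi=0$; Lemmas 2.1 and 2.3 did not use the choice of $\xi$. We also take $f(x)=kx$ in the definition of $\Phi$, with $k$ a positive integer. Lemma 2.3 and bounded convergence give
$$\limsup_NE|S_N(kX)|^2\le\limsup_N\mathrm{Av}_NE\Phi_{m,J}(X). \tag{4.1}$$

We will use an estimate from the proof of Lemma 2.2 of Cutler and Dawson (1990). Let $C(X)$ be the interval containing $X$ in a grid of mesh $\varepsilon$, and let $K$ be a positive integer. Summing over the grid gives
$$E\,\frac{\nu(I(X,K\varepsilon))}{\nu(I(X,\varepsilon))}\le E\,\frac{\nu(I(X,K\varepsilon))}{\nu(C(X))}\le2K+1. \tag{4.2}$$
In particular, $R_m=\nu(I(X,r^{-m}))/\nu(C_m(X))$ has mean at most $3$.

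LEMMA 4.1. *Let $n=n(m)\to\infty$ and $a_m>0$ be such that $\log(\rho_n/a_m)$ is tight. Then, for each $y>0$, the sequence $\log(n\nu(I(X,ya_m)))$ is tight and $\liminf_mP(\rho_n>ya_m)>0$.*

PROOF. Put $V_m(y)=n\nu(I(X,ya_m))$. Then
$$P(\rho_n>ya_m\mid X)=(1-V_m(y)/n)^n, \tag{4.3}$$
which lies between $1-V_m(y)$ and $e^{-V_m(y)}$. Hence
$$P(V_m(y)<1/2)\le2P(\rho_n>ya_m),\qquad P(V_m(1/y)>1)\le2P(\rho_n\le a_m/y).$$
Both bounds are uniformly small for large $y$. By (4.2), $\log(V_m(y)/V_m(1))$ is tight for each fixed $y$. It follows that $\log V_m(1)$ is tight, and then so is each $\log V_m(y)$. The last assertion follows from (4.3). □

LEMMA 4.2. *Suppose* (1.4.1) *holds and $s^*=\sup s_n<\infty$. Then $\inf s_n>0$, $b_n\to-\infty$, $b_{n+1}-b_n\to0$, and $\lambda$ is absolutely continuous.*

PROOF. If $s_n\to0$ along a subsequence, then $\rho_ne^{-b_n}\to1$ in probability along it, contrary to Lemma 4.1. Summing $\nu(C)(1-\nu(C))^n\le1/n$ over a grid of mesh $\varepsilon$ gives $P(\rho_n>\varepsilon)\le(1+1/\varepsilon)/n$. So $n\rho_n$ is bounded in probability, and
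$$b_n\le-\log n+O(1). \tag{4.4}$$
By symmetry, $P(\rho_n=\rho_{n'})=n/n'$ for $n\le n'$. The convergence of types theorem then gives $b_{n+1}-b_n\to0$.

Replacing $b_n$ by $b_n+zs_n$ translates $\lambda$, so it suffices to prove absolute continuity near $0$. Let $Y_n=(\log\rho_n-b_n)/s_n$. Fix $0<\tau<1/2$ and put $n_i=\lceil e^{i\tau}\rceil$. With probability tending to $e^{-\tau}$,
$$Y_{n_{i+1}}=(1+u_i)Y_{n_i}+v_i,\qquad\text{where }1+u_i=\frac{s_{n_i}}{s_{n_{i+1}}},\quad v_i=\frac{b_{n_i}-b_{n_{i+1}}}{s_{n_{i+1}}}.$$
The numbers $1+u_i$ stay in a compact subset of $(0,\infty)$. By tightness of $Y_n$, the $v_i$ are bounded for large $i$. These bounds do not depend on $\tau$. By (4.4), $\limsup v_i\ge\tau/s^*$. Thus $(u_i,v_i)$ has a limit point $(u(\tau),v(\tau))$ with $v(\tau)\ge\tau/s^*$, and
$$\Big|\int\big[\varphi(y+u(\tau)y+v(\tau))-\varphi(y)\big]\lambda(dy)\Big|\le2\tau\|\varphi\|_\infty \tag{4.5}$$
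for all bounded continuous $\varphi$.

The identity is the only increasing affine map which preserves a nondegenerate law. Hence $(u(\tau),v(\tau))\to(0,0)$ as $\tau\to0$. Take a sequence $\tau\to0$ along which
$$\frac{(u(\tau),v(\tau),\tau)}{|u(\tau)|+v(\tau)}\to(u,v,\gamma).$$
Then $|u|+v=1$ and $0\le\gamma\le s^*v$. Dividing (4.5) by $|u(\tau)|+v(\tau)$ and passing to the limit, we obtain
$$\Big|\int(uy+v)\varphi'(y)\,\lambda(dy)\Big|\le2\gamma\|\varphi\|_\infty,\qquad\varphi\in C_c^\infty(\mathbb R).$$
So the signed measure $(uy+v)\lambda(dy)$ has a density of total variation at most $2\gamma$.

If $v=0$, this density is constant. Since $\lambda$ is finite the constant is zero, which makes $\lambda$ degenerate. Therefore $v>0$, and $\lambda$ is absolutely continuous near $0$. □

THEOREM 4.1. *Let $\nu$ be any nonatomic probability measure on $[0,1]$. If* (1.4.1) *holds with $s_n$ bounded, then $\nu$ is normal in probability in every integer base $r\ge2$.*

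PROOF. By Lemma 4.2 we can choose $n=n(m)\to\infty$ with $b_n+m\log r$ bounded. Then $\log(r^m\rho_n)$ is tight. Its limit laws are images of $\lambda$ under a compact set of invertible affine maps. These images are absolutely continuous and form a compact set in total variation. Since $S_J\to0$ Lebesgue-a.e.,
$$\lim_J\limsup_mE|S_J(kr^m\rho_{n(m)})|=0. \tag{4.6}$$

Put $V_m=n\nu(I(X,r^{-m}))$. Given $X$, exactly one of the $n$ observations falls in $I(X,r^{-m})$ with probability $\pi_m=V_m(1-V_m/n)^{n-1}$. Conditionally on this event, $r^m\rho_n$ has law $\lambda_{X,m}$. Therefore
$$\Phi_{m,J}(X)\le R_m\Psi_{m,J}(X,k)\le\frac{R_m}{\pi_m}\,E\big(|S_J(kr^m\rho_n)|\ \big|\ X\big).$$
By (4.2) and Lemma 4.1, $R_m/\pi_m$ is bounded in probability as $m\to\infty$. Since $\Phi_{m,J}\le1$, (4.6) gives $\lim_J\limsup_mE\Phi_{m,J}(X)=0$. Now apply (4.1). □

The hypothesis can hold in fractional dimension, by the renewal argument of Lalley (1988). Let $2^{-a}+3^{-a}=1$, and let $\nu$ be the self-similar measure for the maps $x/2$ and $(x+2)/3$ with weights $2^{-a}$ and $3^{-a}$. For $t\ge0$, the variables $W_t=e^{at}\nu(I(X,e^{-t}))$ lie between two positive constants. For continuous $\varphi$, the function $U(t)=E\varphi(W_t)$ is continuous and satisfies
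$$U(t)=2^{-a}U(t-\log2)+3^{-a}U(t-\log3),\qquad t>\log6.$$
The nonlattice renewal theorem gives $W_t\to_{\mathscr D}W$ for some $W$. Hence $P(n\rho_n^a>y)\to Ee^{-yW}$.

## 5. The Cutler–Dawson family.

In this section $\mu$ is as in Section 1.3 and $\nu\ll\mu$. By martingale convergence,
$$\nu(C_m(X))/\mu(C_m(X))\ \text{ has a finite positive limit w.p.1.} \tag{5.1}$$
By the ergodic theorem, $S_N(kX)\to\int e(kx)\,\mu(dx)$ w.p.1. Thus $\nu$ is normal in probability in base $r$ only if $\mu$ is Lebesgue measure.

THEOREM 5.1. *A limit law* (1.4.1) *with bounded $s_n$ exists if and only if $\mu$ is Lebesgue measure.*

PROOF. Necessity follows from Theorem 4.1. Conversely, if $\nu$ has a Lebesgue density $p$, then (4.3) and the differentiation theorem give $P(n\rho_n>y)\to Ee^{-2yp(X)}$. □

THEOREM 5.2. *If $0<\alpha<1$, then $\log_r\rho_n$ modulo $1$ does not converge in distribution to an absolutely continuous law.*

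PROOF. Suppose it does. For $u>0$ put $\psi_J(u)=|S_J(ku^*)|$, where $u^*\in[1,r)$ and $u/u^*$ is an integer power of $r$. Then $\varepsilon_J=\lim_nE\psi_J(\rho_n)$ exists, and $\varepsilon_J\to0$.

Fix integers $q,K\ge1$. The points $y$ with $|X-y|\le r^{-m-q}$ contribute at most
$$\min\big(1,\ R_{m+q}\,\nu(C_{m+q}(X))/\nu(C_m(X))\big)$$
to $\Phi_{m,J}(X)$. Let $\omega(q)$ be the upper limit in $m$ of the mean of this quantity. Under $\mu$, the ratio $\mu(C_{m+q})/\mu(C_m)$ converges in law, as $m\to\infty$, to $\exp(H_1+\dots+H_q)$. Since $h>0$, this tends to $0$ as $q\to\infty$. Absolute continuity, (5.1) and $ER_{m+q}\le3$ then give $\omega(q)\to0$.

For the remaining $y\in C_m(X)$, (1.2.1) gives
$$|S_J(kr^m(X-y))|\le\psi_J(|X-y|)+2q/J.$$
A given $y$ is of this kind for at most $q$ values of $m$. Put $p=\nu(I(X,|X-y|))$. On the event $R_m\le K$, we have $1/\nu(C_m(X))\le K/p$. For $m<N$ we also have $p\ge\nu(C_{N+q}(X))$, which is at least $r^{-2N}$ with probability $1-o(1)$. In that case
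$$1/p\le2\sum_{1\le n\le r^{2N}}(1-p)^{n-1}.$$
Since $\nu$ is nonatomic,
$$E\psi_J(\rho_n)=n\,E\int\psi_J(|X-y|)(1-p)^{n-1}\,\nu(dy).$$
Combining these facts, we find
$$\mathrm{Av}_NE\Phi_{m,J}(X)\le\omega(q)+\frac3K+\frac{2q}J+\frac{2Kq}N\sum_{1\le n\le r^{2N}}\frac{E\psi_J(\rho_n)}n+o(1).$$
The term containing the sum tends to $4Kq\varepsilon_J\log r$. Let $N\to\infty$, then $J\to\infty$, and then $K,q\to\infty$. By (4.1), $\nu$ is normal in probability in base $r$. So $\mu$ is Lebesgue measure, contrary to $\alpha<1$. □

In the Gaussian case (1.3.2) we have $0<\alpha<1$, since otherwise $H_0$ is constant. A local limit theorem for $\log\rho_n$, on intervals of each fixed length and uniformly in their position, would make $\log_r\rho_n$ asymptotically uniform modulo $1$. Theorem 5.2 shows that such a theorem fails for every measure covered by (1.3.2).

We turn to the case $\sigma^2=0$, using the martingale decomposition of Gordin (1969).

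LEMMA 5.1. *If* (1.3.1) *holds and $\sigma^2=0$, then $\log\mu(C_m(x))+mh$ is bounded in $L^1(\mu)$.*

PROOF. Put $H_j^{(n)}=\log P(Z_j\mid Z_{j-1},\dots,Z_{j-n})$. Let $p_i$ and $p_i'$ be the conditional probabilities of $Z_0=i$ given the whole past and given the preceding $n$ digits. Then
$$E(H_0^{(n)}-H_0)^+=E\sum_ip_i\log^+(p_i'/p_i)\le r\theta(n).$$
Since $x\log x$ is Hölder of order $1/2$ on $[0,1]$,
$$E(H_0-H_0^{(n)})=E\sum_i(p_i\log p_i-p_i'\log p_i')=O(\theta(n)^{1/2}).$$
Hence $\sum_n\|H_0-H_0^{(n)}\|_1<\infty$. As $\log\mu(C_m)=\sum_{j=1}^mH_j^{(j-1)}$, it suffices to bound $\sum_{j=1}^m(H_j+h)$ in $L^1$.

Let $\mathscr F_j=\sigma(Z_i:i\le j)$. We have $P(-H_0^{(n)}>y)\le re^{-y}$, so each moment of $H_0^{(n)}$ is bounded in $n$. The covariance inequality for strong mixing bounds $|\mathrm{Cov}(U,V)|$ by a constant times $\beta(l)^{1-\delta}\|U\|_\infty\|V\|_{1/\delta}$, when $U$ is $\mathscr F_0$-measurable and $V$ depends on $Z_l,Z_{l+1},\dots$. With $l=\lfloor n/2\rfloor$ and $V=H_n^{(l)}$, it gives
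$$\|E(H_n+h\mid\mathscr F_0)\|_1\le2\|H_0-H_0^{(l)}\|_1+O(\beta(l)^{1-\delta}).$$
The right side is summable in $n$. Thus $G_j=\sum_{n\ge1}E(H_{j+n}+h\mid\mathscr F_j)$ converges in $L^1$, and
$$M_j=H_j+h+G_j-G_{j-1}$$
is a stationary ergodic sequence of martingale differences.

Since $\sigma^2=0$, the variance of $H_1+\dots+H_m$ is $o(m)$. Therefore $E|M_1+\dots+M_m|=o(m^{1/2})$. The inequality
$$yP\Big(\sum_{j=1}^mM_j^2>y^2\Big)\le3E\Big|\sum_{j=1}^mM_j\Big|$$
of Burkholder (1973) now shows that $m^{-1}\sum_{j=1}^mM_j^2\to0$ in probability. By the ergodic theorem, $M_0=0$. Hence $\sum_{j=1}^m(H_j+h)=G_0-G_m$. □

THEOREM 5.3. *Let $\mu$ satisfy* (1.3.1) *and let $\nu\ll\mu$. If $\sigma^2=0$, then $\alpha>0$ and $\alpha\log\rho_n+\log n$ is tight. A limit law* (1.4.1) *exists, for some choice of $b_n$ and $s_n$, if and only if $\sigma^2\ne0$ or $\mu$ is Lebesgue measure.*

PROOF. Let $\sigma^2=0$. Since $\mu$ is nonatomic, Lemma 5.1 forces $h>0$. Lemma 5.1, absolute continuity, (5.1) and (4.2) show that the variables
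$$\log\big(\varepsilon^{-\alpha}\nu(I(X,\varepsilon))\big),\qquad0<\varepsilon\le1,$$
form a tight family. Using (4.3) at the radius $\varepsilon=(y/n)^{1/\alpha}$, we conclude that $\log(n\rho_n^\alpha)$ is tight. Any $s_n$ satisfying (1.4.1) must then be bounded, since otherwise the limit would be degenerate. By Theorem 5.1, $\mu$ is Lebesgue measure.

Conversely, a limit law is given by (1.3.2) when $\sigma^2\ne0$, and by Theorem 5.1 when $\mu$ is Lebesgue measure. □

In particular, suppose that (1.3.1) holds, $\sigma^2=0$ and $H_0$ is not constant. These are the "type 2" cases for which Cutler and Dawson suggested stable limits. In all of them the centered log minimum distance is tight, but no linear normalization of it converges to a nondegenerate law.
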